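# The Price of Using One Penalty Function for All Noise Levels and Sparsities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the threshold function of a single data-independent penalty can denoise a sparse vector in $\mathbb R^n$ when neither the level $\sigma$ of the white Gaussian noise nor the sparsity is known. Risk means squared error divided by $\sigma^2$, in the worst case over $\sigma$ and the signal. Let $\mu(s)=2s\log(n/s)$ and $S=o(n)$. The penalty is either $\rho$-weakly convex for a fixed $\rho\in(0,1)$, or arbitrary, in which case $\rho=1$. We show that finite risk on $S$-sparse vectors forces risk at least $(1-o(1))\,[\mu(s)+\mu(S)^2/(\rho^2n)]$ on $s$-sparse vectors, for every $s\le S$. We construct one penalty that attains all of these bounds, up to a factor $1+o(1)$ and an additive $o(1)$. Hence a fixed penalty can be asymptotically minimax for all noise levels and all $1\le s\le S$ if and only if $S=o(\sqrt{n/\log n})$. An obstruction of the same order arises from any two fixed, distinct noise levels. For $d\times d$ matrices and arbitrary penalties, we locate the corresponding limit at rank of order $\sqrt d$.

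## I. Introduction

Penalty functions for sparse signals usually have to be tuned to the noise level, and often to the number of non-zeros as well. This is a burden when the coefficients are processed in groups and both quantities vary from group to group, as they do for speech in coloured noise. It would be convenient if one penalty could serve every group.

Bayram and Bulek [1] took a step in this direction. On a group of size $n$ they use

$$R(u)=\lambda\|u\|_1+\rho\sum_{i<j}|u_iu_j|,\qquad \rho=\lambda\gamma<1, \tag{1}$$

which is $\rho$-weakly convex. The penalty is fixed and involves no reweighting, yet the threshold it applies depends on the content of the group. Their tuning rule still sets $\lambda$ from the noise level and $\rho$ from the expected number of non-zeros. We ask how far a better penalty could go towards removing both requirements.

Specifically, we observe $z=x+\sigma\xi$ with $\xi\sim N(0,I_n)$, and estimate $x$ by a threshold function

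$$T(z)\in\arg\min_u\ \tfrac12\|z-u\|^2+R(u). \tag{2}$$

The penalty $R$ may depend on $n$ and on an upper bound $S$ for the sparsity, but not on $\sigma$, $x$ or $z$. With $\Sigma_s$ denoting the vectors with at most $s$ non-zeros, we measure performance by

$$r_T(s)=\sup_{\sigma>0}\ \sup_{x\in\Sigma_s}\ \sigma^{-2}\,\mathbb E\|T(x+\sigma\xi)-x\|^2 .$$

When $\sigma$ and $s=o(n)$ are known, the minimax risk is asymptotic to $\mu(s)=2s\log(n/s)$ [2], [3]. We put $\mu(0)=0$. The penalty (1) has $r_T(2)=\infty$, because for $t>\lambda$ it maps $t(e_1+e_2)$ to $\frac{t-\lambda}{1+\rho}(e_1+e_2)$.

Let $n\to\infty$ and $S/n\to0$, with $\rho$ fixed. We show that the best risk available to a $\rho$-weakly convex penalty with $r_T(S)<\infty$ is asymptotically

$$\mu(s)+\frac{\mu(S)^2}{\rho^2\,n},\qquad 0\le s\le S, \tag{3}$$

up to an additive $o(1)$. With $\rho=1$, the same formula covers all penalties, however non-convex. This has two sides:

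- If $S=o(\sqrt{n/\log n})$, both tunings can be removed at no asymptotic cost, and the problem (2) stays strictly convex.
- For larger $S$, no penalty achieves this. For $S=n^{3/4}$, for instance, the risk on signals with one non-zero is at least of order $\sqrt n\log^2n$, while the minimax risk is about $2\log n$.

The second term in (3) is due to the form (2). A simple post-processing of the optimal threshold function removes it.

### Related Work

Adaptation to sparsity with the sharp constant is known when $\sigma$ is given [3], [4]. For unknown $\sigma$, optimal or nearly optimal rates are obtained by multiplicative model selection criteria [5], and by the square-root Lasso and square-root Slope [6], [7]. These methods depart from (2) by changing the data term or by rescaling the penalty with the data. Our lower bound shows that some such departure is necessary when $S$ is large.

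The closest lower bounds known to us are those of Bellec [8], who balances a noise barrier against a large signal bias for seminorm penalties, and the minimal penalties of Birgé and Massart [9]. Other lower bounds for regression concern separable [10] or convex [11] penalties. Verzelen [12] shows that no estimator adapts to both sparsity and variance in ultra-high dimensional regression. No such information-theoretic obstacle is present in our setting. Liu [13] studies when one regularizer, multiplied by the known variance, can reproduce posterior means at two noise levels. Scale-equivariant proximity operators are learned in [14], and our bounds apply to such operators. To our knowledge, neither (3) nor the limit $\sqrt{n/\log n}$ for fixed penalties has appeared before.

We borrow several tools. The convex potential of a threshold function is classical, see [15]. The averaging in Lemma 2 is the computation behind the $k$-support norm [16] and quadratic envelopes [17]. Our penalty has the variational form of the norms in [18]. Its rank-dependent weights and the count of false detections follow [3], [4]. The prior in Appendix A is the standard block prior [19], and the selection rule in Section IV is of the type studied in [5].

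### Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean, $z_{(m)}$ is the $m$th largest magnitude in $z$, and $z_A$ is $z$ with the entries outside $A$ set to zero. A function $R$ is $\rho$-weakly convex if $R+\frac\rho2\|\cdot\|^2$ is convex.

We write $\mathcal T_1$ for the set of all measurable $T$ that satisfy (2) at every $z$, for some proper $R:\mathbb R^n\to\mathbb R\cup\{\infty\}$. For $0<\rho<1$, the subset $\mathcal T_\rho$ consists of those for which $R$ is lower semi-continuous and $\rho$-weakly convex. For a cone $M\ni0$, we define $r_T(M)$ by replacing $\Sigma_s$ with $M$, and we set

$$W(M)=\sup_{u\in M,\ \|u\|\le1}\langle u,\xi\rangle,\qquad \delta(M)=\mathbb E\,W(M)^2 .$$

In asymptotic statements, $n\to\infty$, $S\ge1$, $S/n\to0$, and $\rho\in(0,1]$ is fixed. All $o(\cdot)$ terms are uniform in $T$, $x$, $\sigma$ and $s\le S$.

We use the Gaussian bounds

$$\mathbb P(|\xi_1|\ge t)\le e^{-t^2/2},\qquad \mathbb E(\xi_1^2-t^2)_+\le2e^{-t^2/2}. \tag{4}$$

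Also, for fixed $\varepsilon\in(0,1)$ and $m/n\to0$,

$$\frac nm\,\mathbb P\Big(|\xi_1|>(1-\varepsilon)\sqrt{2\log(n/m)}\Big)\to\infty . \tag{5}$$

By Chebyshev's inequality, any given $n/2$ entries of $\xi$ then include at least $m$ above this level, with probability tending to one.

### Outline

Section II proves the lower bounds. Section III constructs a penalty that attains (3). Section IV treats other signal models, and Section V concludes. The longer proofs are in the appendices.

## II. A Lower Bound for Every Penalty

### A. The Potential of a Threshold Function

We begin with a non-asymptotic bound that shows the mechanism. For $T\in\mathcal T_1$, let

$$\varphi(z)=\max_u\ \langle z,u\rangle-\tfrac12\|u\|^2-R(u).$$

This function is finite and convex, and $T(z)\in\partial\varphi(z)$. Adding a constant to $R$, we may assume that $\varphi(0)=0$. Then

$$\varphi(z)=\int_0^1\langle T(tz),z\rangle\,dt. \tag{6}$$

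We denote the convex conjugate of $\varphi$ by $\varphi^*$.

**Lemma 1.** *If $M$ is a cone and $r_T(M)<\infty$, then $\varphi(x)=\varphi^*(x)=\frac12\|x\|^2$ on $M$.*

*Proof.* Let $x\in M$. As $\sigma\to0$, $T(x+\sigma\xi)\to x$ in mean square, hence almost surely along a sequence. The graph of $\partial\varphi$ is closed, so $x\in\partial\varphi(x)$. Applying this to each $tx$ shows that $t\mapsto\varphi(tx)$ has subgradient $t\|x\|^2$ for $t>0$. Therefore $\varphi(x)=\frac12\|x\|^2$ and $\varphi^*(x)=\langle x,x\rangle-\varphi(x)=\frac12\|x\|^2$. ∎

**Proposition 1.** *If $T\in\mathcal T_1$ and $r_T(M)<\infty$ for a cone $M\subset\mathbb R^n$, then $r_T(0)\ge\delta(M)^2/n$.*

*Proof.* By Lemma 1,

$$\varphi(\xi)\ge\sup_{x\in M}\Big(\langle\xi,x\rangle-\tfrac12\|x\|^2\Big)=\tfrac12W(M)^2 .$$

By (6) and the Cauchy–Schwarz inequality, $\mathbb E\varphi(\xi)\le\int_0^1t\sqrt{n\,r_T(0)}\,dt=\frac12\sqrt{n\,r_T(0)}$. ∎

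Thus a penalty that passes every clean signal of the model has a large potential on pure noise. A large potential requires a non-zero output, so part of the noise must leak through.

### B. The Sharp Bound for Sparse Signals

Weak convexity raises the potential further.

**Lemma 2.** *If $T\in\mathcal T_\rho$ and $r_T(S)<\infty$, then for all $z$ and $S\le m\le n$,*

$$2\varphi(z)\ge\frac{S\,z_{(m)}^2}{\rho+(1-\rho)S/m}.$$

*Proof.* The function $G=\varphi^*-\frac{1-\rho}2\|\cdot\|^2$ is convex. This is immediate for $\rho=1$, and for $\rho<1$ it follows from $\varphi^*=\frac12\|\cdot\|^2+R$. By Lemma 1, $G=\frac\rho2\|\cdot\|^2$ on $\Sigma_S$.

Let $v$ have entries $\pm1$, matching the signs of $z$, at $m$ largest entries of $z$, and zeros elsewhere. It is the average of the vectors $(m/S)v_A$ over all $S$-subsets $A$ of its support. Hence $G(av)\le\rho a^2m^2/(2S)$ for $a\ge0$, and

$$\varphi(z)\ge\langle z,av\rangle-\varphi^*(av)\ge amz_{(m)}-\frac{a^2}2\Big((1-\rho)m+\frac{\rho m^2}S\Big).$$

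Maximizing over $a$ gives the claim. ∎

It remains to show that the leak and the usual minimax error add up.

**Proposition 2.** *If $T\in\mathcal T_\rho$ and $r_T(S)<\infty$, then for all $0\le s\le S$,*

$$r_T(s)\ge(1-o(1))\Big[\mu(s)+\frac{\mu(S)^2}{\rho^2n}\Big].$$

*Proof.* See Appendix A. ∎

Asking for exact zeros makes matters worse. Suppose in addition that, at every $\sigma$, the expected number of non-zeros of $T(\sigma\xi)$ is at most $D$, where $0<D\le n$. Appendix A also shows that

$$r_T(0)\ge(1-o(1))\,\frac{\mu(S)^2}{2\rho^2D\log(en/D)} . \tag{7}$$

For $D=O(S)$, pure noise therefore costs at least the same order as a signal with $S$ non-zeros.

### C. Two Noise Levels

Lemma 1 lets $\sigma$ tend to zero, so one might hope that a bounded range of noise levels avoids the problem. The next result shows that two levels already cause it. It assumes nothing about other levels, and it applies in particular to (1) with any parameters.

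**Proposition 3.** *Fix $\kappa,\eta\in(0,1)$. If $T\in\mathcal T_1$ satisfies*

$$\sup_{x\in\Sigma_S}\mathbb E\|T(x+\kappa\xi)-x\|^2\le\eta^2\mu(S),$$

*then*

$$\mathbb E\|T(\xi)\|^2\ge(1-o(1))\,\frac{(1-\eta)^4}{4(1-\kappa)^2}\cdot\frac{\mu(S)^2}n .$$

*Proof.* See Appendix B. ∎

A threshold function that is asymptotically minimax on $\Sigma_S$ at level $\kappa$ meets the hypothesis for every $\eta\in(\kappa,1)$ and large $n$. It therefore leaks at least the order $\mu(S)^2/n$ at level $1$, however close the fixed number $\kappa$ is to $1$.

## III. A Weakly Convex Penalty Attaining the Bound

### A. The Penalty Function

The product term in (1) can be written as

$$\frac\rho2\big(\|u\|_1^2-\|u\|^2\big)=\frac\rho2\min_{p\ge0,\ \sum p_i\le1}\ \sum_iu_i^2\Big(\frac1{p_i}-1\Big).$$

Here and below, a term with $p_i=0$ is $0$ if $u_i=0$ and $\infty$ otherwise. In this form, the coefficients share a budget of weights $p_i$. We enlarge the budget, and allow the unused part to be spent on a floor $c$ common to all weights. The floor produces the leak that Section II requires.

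Fix $\varepsilon\in(0,\frac12]$ and define, for $1\le j\le n$,

$$\tau_j^2=2(1+\varepsilon)\log\frac{en}j,\qquad b_j=\frac{\tau_j^2}{(1-\varepsilon)n},\qquad B_k=\sum_{j\le k}b_j .$$

Let $K=S+\lceil\varepsilon S+\log^2n\rceil$ and $B=B_K$. From $k!\ge(k/e)^k$ we get

$$nB_k\le\frac{2(1+\varepsilon)}{1-\varepsilon}\,k\Big(\log\frac nk+2\Big). \tag{8}$$

We take $n$ so large that $K\le n$, and note that $B\to0$. For $q\in\mathbb R_+^n$, let

$$J(q)=\sum_jb_jq_{(j)}=\int_0^\infty B_{|\{i:\,q_i>t\}|}\,dt .$$

This sorted $\ell_1$ norm is convex because $b_j$ decreases. Hence

$$\mathcal Q=\{(c,q)\in\mathbb R_+\times\mathbb R_+^n:\ c+J(q)\le B\}$$

is compact and convex. The proposed penalty is

$$R(u)=\frac\rho2\min_{(c,q)\in\mathcal Q}\ \sum_iu_i^2\Big(\frac1{p_i}-1\Big),\qquad p_i=\min(1,c+q_i). \tag{9}$$

**Lemma 3.** *The function (9) is finite, non-negative, homogeneous of degree two and $\rho$-weakly convex. It vanishes on $\Sigma_K$.*

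*Proof.* The function $u_i^2/p_i$ is jointly convex and non-increasing in $p_i$, and $p_i$ is concave in $(c,q)$. So $\sum u_i^2/p_i$ is convex in $(u,c,q)$, and its minimum over $\mathcal Q$ is convex in $u$. The choice $(c,q)=(B,0)$ gives finiteness. For $u\in\Sigma_K$, take $c=0$ and let $q$ be the indicator of the support. The remaining claims are immediate. ∎

### B. The Threshold Function

For fixed $(c,q)$, the minimization over $u$ in (2) is separable. Its solution is

$$u_i=w(p_i)z_i,\qquad w(p)=\frac p{\rho+(1-\rho)p}\le\min(1,p/\rho), \tag{10}$$

and its value is $\frac12\sum(1-w(p_i))z_i^2$. So every minimizer of (2) has the form (10), where $(c,q)$ maximizes the concave function $\sum w(p_i)z_i^2$ over $\mathcal Q$. Clipping $q$ at $1$ leaves $p$ unchanged, so we take $q_i\le1$.

Let $A$ be the support of $q$. Every coefficient outside $A$ is multiplied by the same small factor $w(c)\le B/\rho$. The optimality conditions describe $A$ as follows.

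**Lemma 4.** *There exist $y\in\mathbb R^n_+$ and $\Lambda\ge0$ such that*

*(a) $(z_i-u_i)^2\le y_i\le z_i^2$ for all $i$;*

*(b) $\sum_iy_i\le\Lambda$, and $\sum_{i\in I}y_i\le\Lambda B_{|I|}$ for every index set $I$;*

*(c) $y_i\ge\Lambda b_{|A|}$ for $i\in A$;*

*(d) if $|A|<K$, then $\sum_iy_i=\Lambda$.*

*Proof.* Let $f(t)=\rho\,w(\min(t,1))$ for $t\ge0$, continued with slope $1$ for $t<0$. This function is concave. For $0\le t<1$,

$$f'(t)=\Big(\frac\rho{\rho+(1-\rho)t}\Big)^2\in\big[(1-w(t))^2,\ 1\big].$$

For $t\ge1$, its supergradients lie in $[0,1]$.

Since $(c,q)$ maximizes $\sum z_i^2f(c+q_i)$ over $\mathcal Q$, there are $y_i\in z_i^2\,\partial f(c+q_i)$ such that $(c,q)$ also maximizes

$$L(c',q')=c'\sum_iy_i+\langle y,q'\rangle$$

over $\mathcal Q$. These $y_i$ satisfy (a).

Let $\Lambda$ be the least number satisfying (b). On $\mathcal Q$,

$$L(c',q')=c'\sum_iy_i+\int_0^\infty\sum_{i:\,q'_i>t}y_i\,dt\ \le\ \Lambda\big(c'+J(q')\big)\ \le\ \Lambda B .$$

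The value $\Lambda B$ is attained, either at $(B,0)$ or at $(0,B\mathbf 1_I/B_{|I|})$ for some $I$. Hence both inequalities are equalities at $(c,q)$.

Small values of $t$ then give $\sum_{i\in A}y_i=\Lambda B_{|A|}$. Subtracting (b) for $A\setminus\{i\}$ gives (c). If $|A|<K$ and $\Lambda>0$, then $c=B-J(q)\ge B_K-B_{|A|}>0$, and equality forces $\sum y_i=\Lambda$. The case $\Lambda=0$ of (d) is trivial. ∎

The multiplier $\Lambda/n$ acts as an estimate of $\sigma^2$, although the penalty itself is fixed.

### C. The Risk

**Proposition 4.** *Let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly, and let $T\in\mathcal T_\rho$ be a threshold function of (9).*

*(a) For all $0\le s\le S$,*

$$r_T(s)\le(1+o(1))\Big[\mu(s)+\frac{\mu(S)^2}{\rho^2n}\Big]+o(1).$$

*(b) Let $T^\circ(z)=T(z)_A$, for a measurable choice of $(c,q)$. Then $r_{T^\circ}(s)\le(1+o(1))\mu(s)+o(1)$ for all $0\le s\le S$.*

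*Proof.* See Appendix C. ∎

Part (a) matches Proposition 2. Part (b) shows that the extra term disappears when the estimator is not required to be a threshold function. We can now locate the limit of adaptation.

**Proposition 5.** *There exist $T\in\mathcal T_\rho$ with $r_T(s)\le(1+o(1))\mu(s)$ uniformly for $1\le s\le S$ if and only if $S=o(\sqrt{n/\log n})$.*

*Proof.* The function $\mu$ increases on $[1,n/e]$. By Propositions 2 and 4, such $T$ exist exactly when $\mu(S)^2/n=o(\mu(1))$, that is, when $\mu(S)=o(\sqrt{n\log n})$. For fixed $a>0$, we have $\mu(a\sqrt{n/\log n})\sim a\sqrt{n\log n}$, and the claim follows by monotonicity. ∎

## IV. Application to Other Signal Models

Proposition 1 holds for every cone. It has a converse up to constants for nested models, if we allow penalties that are not weakly convex.

**Proposition 6.** *Let $\{0\}=M_0\subset\dots\subset M_S$ be closed cones in $\mathbb R^n$. Let $d_0\le\dots\le d_S\le n/80$ satisfy $d_j\ge\delta(M_j-M_j)+\log(j+1)$. There is $T\in\mathcal T_1$ such that, for an absolute constant $C$,*

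$$r_T(M_s)\le C\,\big(1+d_s+d_S^2/n\big),\qquad 0\le s\le S .$$

*Proof.* See Appendix D. ∎

*Low-rank matrices.* Recovery under a bound on the rank is one of the applications suggested in [1]. Let $n=d^2$, let $M_j$ be the $d\times d$ matrices of rank at most $j$, and let $1\le S\le d/880$.

The $S$ largest squared singular values carry at least a fraction $S/d$ of the energy, so $\delta(M_S)\ge Sd$. Also, $M_s$ contains a subspace of dimension $sd$, on which the minimax risk is $sd$. By Proposition 1, every $T\in\mathcal T_1$ with $r_T(M_S)<\infty$ satisfies

$$r_T(M_s)\ge\max(sd,\,S^2).$$

Conversely, the standard bound $\mathbb E\|\xi\|_{\rm op}^2\le5d$ gives $\delta(M_j-M_j)\le10jd$. Proposition 6 with $d_j=11jd$ yields $r_T(M_s)=O(sd+S^2)$. So, in this range of $S$, one penalty attains the optimal rate for all noise levels and all ranks $1\le s\le S$ if and only if $S=O(\sqrt d)$.

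*Many groups.* For $N$ groups of size $n$, each with at most $S$ non-zeros, the model is the cone $\Sigma_S^N$, and $\delta(\Sigma_S^N)=N\delta(\Sigma_S)$. By Proposition 1 and (5), finite risk on this cone forces a leak of at least $(1-o(1))\mu(S)^2/n$ per group on average. This holds even if the penalty couples the groups and they all have the same noise level.

*Deconvolution.* Suppose $z=Hx+\sigma\xi\in\mathbb R^m$ and $\hat x$ minimizes $\frac12\|z-Hu\|^2+R(u)$. The map $z\mapsto H\hat x$ is a threshold function of the penalty $v\mapsto\inf\{R(u):Hu=v\}$. Hence, if the risk of $H\hat x$ is finite on $S$-sparse signals, its risk on pure noise is at least $\delta(H\Sigma_S)^2/m$.

## V. Conclusion

A fixed penalty can produce a threshold that responds to the data, as Bayram and Bulek observed. Formula (3) gives the asymptotic limit of this effect under white Gaussian noise. Complete adaptation is possible for sparsities $o(\sqrt{n/\log n})$. Beyond that, every penalty with finite risk on the model lets a non-negligible amount of noise through, and a weak convexity constant $\rho$ multiplies this amount by $\rho^{-2}$. The sharp results are asymptotic, and we make no claim about performance for small groups. We have not determined the best constant in Proposition 3, or the sharp constants for matrices.

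## Appendix A: Proof of Proposition 2

Let $X$ be a random vector in $\Sigma_s$ that takes finitely many values, is independent of $\xi$, and satisfies $\|X\|^2\le\mu(s)$. Put $Z=X+\xi$.

Apply Lemma 2 with $m=S\lceil\log(n/S)\rceil$. We have $S/m\to0$, $m/n\to0$ and $\log(n/m)\sim\log(n/S)$. Applying (5) to the entries outside the support of $X$ gives

$$2\,\mathbb E\varphi(Z)\ge\Delta,\qquad\text{where }\Delta=(1-o(1))\,\mu(S)/\rho .$$

Let $U_t=T(tZ)/t$. Then $\mathbb E\|U_t-X\|^2\le r_T(s)<\infty$ for every $t>0$. By (6),

$$2\,\mathbb E\varphi(Z)=\int_0^12t\,\mathbb E\langle U_t,Z\rangle\,dt .$$

So there is a $t$ with $\mathbb E\langle U_t,Z\rangle\ge\Delta$.

Let $\hat X=\mathbb E[X\mid Z]$. Then $\mathbb E\langle\hat X,Z\rangle=\mathbb E\|X\|^2\le\mu(s)$ and $\mathbb E\|Z\|^2\le n+\mu(s)$. Orthogonality and the Cauchy–Schwarz inequality give

$$r_T(s)\ge\mathbb E\|\hat X-X\|^2+\mathbb E\|U_t-\hat X\|^2\ge\mathbb E\|\hat X-X\|^2+\frac{(\Delta-\mu(s))_+^2}{n+\mu(s)} .$$

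Since $(\Delta-\mu(s))_+^2\ge\Delta^2-2\Delta\mu(s)$ and $\mu(S)/n\to0$, the last term is at least $(1-o(1))\Delta^2/n-o(\mu(s))$. Taking $X=0$ proves the case $s=0$.

For $s\ge1$, form $s$ disjoint blocks of size $N=\lfloor n/s\rfloor$. Independently in each block, place one entry $a=(1-\varepsilon)\sqrt{2\log(n/s)}$ at a uniformly random position $i_0$. Within a block, the posterior probability $\pi_i$ of position $i$ is proportional to $e^{aZ_i}$, and the Bayes risk is $a^2(1-\mathbb E\pi_{i_0})$.

Now $Z_{i_0}=a+O_P(1)$, while the maximum of the other entries in the block is $(1+o_P(1))\sqrt{2\log N}$. Hence

$$\pi_{i_0}\le\exp\Big(a\big(Z_{i_0}-\max_{i\ne i_0}Z_i\big)\Big)\to0$$

in probability. This is uniform in $s$, because $N\ge\lfloor n/S\rfloor\to\infty$. Therefore $\mathbb E\|\hat X-X\|^2\ge(1-o(1))(1-\varepsilon)^2\mu(s)$. Letting $\varepsilon\to0$ proves the proposition.

For (7), take $X=0$ and let $I$ be the support of $U_t$. Then $\Delta^2\le r_T(0)\,\mathbb E\|\xi_I\|^2$. By (4) with $\tau^2=2\log(n/D)$,

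$$\mathbb E\|\xi_I\|^2\le D\tau^2+2ne^{-\tau^2/2}=2D\log(en/D).\qquad∎$$

## Appendix B: Proof of Proposition 3

We may assume that $\mathbb E\|T(\xi)\|^2<\infty$. Put $h=\eta\sqrt{\mu(S)}$, and let $\xi'$ be an independent copy of $\xi$. The bounds

$$\varphi(0)+\langle T(0),z\rangle\le\varphi(z)\le\varphi(0)+\langle T(z),z\rangle$$

show that $\varphi(\xi)$ is integrable, and so is $\varphi(x+\kappa\xi')$ for $x\in\Sigma_S$. In this proof we normalize $\varphi$ so that $\psi(x)=\mathbb E\varphi(x+\kappa\xi')$ vanishes at $0$.

*The potential at the lower noise level.* At $x\in\Sigma_S$, the convex function $\psi$ has the subgradient $\mathbb ET(x+\kappa\xi')$, which lies within distance $h$ of $x$. We integrate along the line through $x$. Since the even part of a convex function is non-decreasing on $[0,\infty)$, we obtain

$$\psi(x)\le\tfrac12\|x\|^2+h\|x\|,\qquad \frac{\psi(x)+\psi(-x)}2\ge\tfrac12(\|x\|-h)_+^2 . \tag{11}$$

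*Removing the noise on the support.* For $|A|\le S$ and $x$ supported in $A$, let $\varphi_A(x)=\mathbb E\varphi(x+\kappa\xi'_{A^c})$. This function is convex, and $\varphi_A\le\psi$ by Jensen's inequality. For fixed $t\in(0,1)$, convexity and (11) give

$$\begin{aligned}\psi((1-t)x)&=\mathbb E\,\varphi_A\big((1-t)x+\kappa\xi'_A\big)\\&\le(1-t)\varphi_A(x)+t\,\mathbb E\,\psi(\kappa\xi'_A/t)\\&\le(1-t)\varphi_A(x)+\frac S{2t}+h\sqrt S .\end{aligned}\tag{12}$$

The last two terms are $o(\mu(S))$.

*Finding a sparse signal inside the stronger noise.* Let $\tau=(1-\varepsilon)\sqrt{2\log(n/S)}$. Mark the index $i$ if $|\xi_i|>\tau$ and an independent fair coin shows heads. Let $A$ consist of the first $S$ marked indices, or of all marked indices if there are fewer. By (5), $\mathbb P(|A|=S)\to1$.

Given $A$ and $\xi_A$, the other entries of $\xi$ are independent and symmetric. Each is either standard normal, or standard normal conditioned on being unmarked. In the second case, the ratio of its density to that of $\kappa\xi_1$ is

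$$\frac{\kappa\,e^{(\kappa^{-2}-1)v^2/2}\,\big(1-\frac12\mathbf 1\{|v|>\tau\}\big)}{\mathbb P(\text{unmarked})}.$$

For large $n$, this ratio increases on $[0,\tau]$ and exceeds $1$ beyond $\tau$. So the densities cross once on $[0,\infty)$, and the magnitude of the entry stochastically dominates $\kappa|\xi_1|$. The same domination clearly holds in the first case.

For symmetric variables, such domination orders the expectations of all convex functions, as one sees by taking even parts. Replacing the entries one at a time gives

$$\mathbb E[\varphi(\xi)\mid A,\xi_A]\ge\varphi_A(\xi_A).$$

Given $A$, the vector $\xi_A$ is symmetric, and $\|\xi_A\|\ge\tau\sqrt S$ when $|A|=S$. By (11) and (12),

$$(1-t)\,\mathbb E\varphi(\xi)\ge\tfrac12\big((1-t)(1-\varepsilon)-\eta\big)_+^2\,\mu(S)-o(\mu(S)).$$

As $t$ and $\varepsilon$ are arbitrary, $\mathbb E\varphi(\xi)\ge\big(\frac12(1-\eta)^2-o(1)\big)\mu(S)$. On the other hand,

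$$\mathbb E\varphi(\xi)=\mathbb E[\varphi(\xi)-\varphi(\kappa\xi)]\le(1-\kappa)\,\mathbb E\langle T(\xi),\xi\rangle\le(1-\kappa)\sqrt{n\,\mathbb E\|T(\xi)\|^2}.$$

Comparing the two bounds completes the proof. ∎

## Appendix C: Proof of Proposition 4

We keep $\varepsilon$ fixed until the last step and take $n$ large. The pointwise bounds below hold for every minimizer $u$, so by homogeneity we may take $\sigma=1$. Let $I$ be a set of size $s$ containing the support of $x$. Put $A_0=A\setminus I$ and $\nu=|A_0|$.

*A likely event.* For $1\le j\le n-s$, (4) and $\binom nj\le(en/j)^j$ give

$$\binom nj e^{-j\tau_{s+j}^2/2}\le\beta_j^{\,j},\qquad\beta_j=\Big(1+\frac sj\Big)\Big(\frac{s+j}{en}\Big)^{\varepsilon}. \tag{13}$$

We claim that $\beta_j\le e^{-\varepsilon/2}$ whenever $j\ge\varepsilon s$. If $j\ge2s/\varepsilon$, the two factors are at most $e^{\varepsilon/2}$ and $e^{-\varepsilon}$. Otherwise $\beta_j\le(1+1/\varepsilon)\big((1+2/\varepsilon)S/n\big)^\varepsilon\to0$.

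Let $\mathcal E$ be the event on which the following hold:

- $\big|\|\xi\|^2-n\big|\le\varepsilon n/2$ and $\sum_i\xi_i^4\le4n$.
- For each $j$ with $K-S\le j\le n-s$, fewer than $j$ of the $|\xi_i|$ reach $\tau_{s+j}$.

The first condition fails with probability $O(n^{-4})$, by Markov's inequality for eighth moments. By (13), the second fails with probability at most $ne^{-\varepsilon\log^2n/2}$. So $\mathbb P(\mathcal E^c)=O(n^{-4})$.

Since $R\ge0$ and $R(x)=0$, comparing the costs of $u$ and $x$ gives $\|z-u\|\le\|\xi\|$. Hence $\|u-x\|\le2\|\xi\|$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $O(1/n)$ to the risk. From now on we work on $\mathcal E$.

*A lower bound for $\Lambda$.* Since $b_j\ge1/n$, we have $\sum p_i\le nc+\|q\|_1\le nB$. Let $v_i=1$ for $i\in I$, and let $v_i=1-(1-w(p_i))^2\le2p_i/\rho$ for $i\notin I$. Then $0\le v_i\le1$ and $\sum v_i^2\le S+2nB/\rho=o(n)$. By Lemma 4(a) and (b),

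$$\Lambda\ge\|z-u\|^2\ge\|\xi\|^2-\sum_iv_i\xi_i^2\ge(1-\varepsilon/2)n-\Big(4n\sum_iv_i^2\Big)^{1/2}\ge(1-\varepsilon)n .$$

As $|A|\le s+\nu$, Lemma 4(a) and (c) now give

$$|\xi_i|\ge\tau_{s+\nu}\quad\text{for all }i\in A_0. \tag{14}$$

*An upper bound for $\Lambda$.* By (14) and the definition of $\mathcal E$, we have $\nu<K-S$, so $|A|<K$. Lemma 4(a), (b) and (d) give $\Lambda=\sum y_i\le\|\xi\|^2+\Lambda B_s$. Since $B_s\le B\to0$, it follows that $\Lambda\le(1+\varepsilon)n$.

*The error on $I$.* By Lemma 4(a) and (b),

$$\|(u-x)_I\|\le\|(u-z)_I\|+\|\xi_I\|\le\sqrt{(1+\varepsilon)nB_s}+\|\xi_I\| .$$

By (8) and $s=o(\mu(s))$ for $s\ge1$, this part contributes at most $(1+O(\varepsilon))\mu(s)$ to the risk.

*The error on $A_0$.* Here $|u_i|\le|\xi_i|$. If $1\le\nu\le s$, then (14) gives $|\xi_i|\ge\tau_{2s}$ on $A_0$. By (4), this case contributes at most

$$n\,(\tau_{2s}^2+2)\Big(\frac{2s}{en}\Big)^{1+\varepsilon}=o(\mu(s)).$$

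For $\nu>s$, we sum over all possible sets $A_0$. By (4), (13) and (14), the contribution is at most

$$(\tau_1^2+2)\sum_{s<j\le n-s}j\,\beta_j^{\,j}.$$

In this sum, $\beta_j\le2n^{-\varepsilon/2}$ for $j\le\sqrt n$, and $\beta_j\le e^{-\varepsilon/2}$ for the other $j$. So the contribution is $O(n^{-\varepsilon/2}\log n)=o(1)$.

*The error outside $I\cup A$.* Here $u_i=w(c)\xi_i$, so the contribution is at most $nB^2/\rho^2$. By (8), $nB\le(1+O(\varepsilon))\mu(S)+O(\log^3n)$. Therefore

$$\frac{nB^2}{\rho^2}\le(1+O(\varepsilon))\frac{\mu(S)^2}{\rho^2n}+o(1).$$

Adding the contributions and letting $\varepsilon\to0$ slowly proves (a).

For (b), let $u^\circ=u_A$. Every index satisfies $|z_i-u^\circ_i|\le|z_i-u_i|/(1-B/\rho)$. So the bounds on $\mathcal E^c$ and on $I$ change by a factor $1+o(1)$. The error on $A_0$ is unchanged, and the error outside $I\cup A$ is zero. ∎

## Appendix D: Proof of Proposition 6

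Let $\pi_j=40d_j/n$ and $\theta_j=1-\pi_S+\pi_j\in[\frac12,1]$. Define

$$R(u)=\min_{0\le j\le S}\ \frac{\theta_j}{2(1-\theta_j)}\operatorname{dist}(u,M_j)^2,$$

where a term with $\theta_j=1$ is $0$ on $M_j$ and $\infty$ elsewhere. Minimizing (2) first over $u$ shows that

$$T(z)=v+(1-\theta_j)(z-v),$$

where $(j,v)$ minimizes $\theta_j\|z-v\|^2$ subject to $v\in M_j$.

By homogeneity, take $\sigma=1$. Let $x\in M_s$ and write $W_k=W(M_k-M_k)$. Optimality gives $\theta_j\|z-v\|^2\le\theta_s\|\xi\|^2$. Hence $\|T(z)-v\|^2\le2\pi_S^2\|\xi\|^2$, which has expectation $O(d_S^2/n)$.

Expanding the same inequality, and using $2\langle\xi,v-x\rangle\le2W_{\max(j,s)}^2+\frac12\|v-x\|^2$, we find

$$\|v-x\|^2\le4W_{\max(j,s)}^2+\frac{2(\pi_s-\pi_j)}{\theta_j}\|\xi\|^2 .$$

Considering $j\le s$ and $j>s$ separately gives

$$\|v-x\|^2\le4W_s^2+4\pi_s\|\xi\|^2+\max_k\big(4W_k^2-2\pi_k\|\xi\|^2\big)_+ .$$

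The first two terms have expectation $O(d_s)$.

The event $\|\xi\|^2<n/2$ has probability at most $e^{-n/16}$, and on it the maximum is at most $2n$. So this event contributes $O(1)$.

On the complement, the maximum is at most $\sum_k(4W_k^2-40d_k)_+$. Each $W_k$ is a $1$-Lipschitz function of $\xi$ with $(\mathbb EW_k)^2\le d_k$. Put $Y_k=(W_k-\mathbb EW_k)_+^2$. Then $W_k^2\le2d_k+2Y_k$, and Gaussian concentration gives $\mathbb P(Y_k>t)\le e^{-t/2}$. Therefore

$$\mathbb E(4W_k^2-40d_k)_+\le8\,\mathbb E(Y_k-4d_k)_+\le16e^{-2d_k}\le\frac{16}{(k+1)^2}.$$

These terms have a bounded sum, which completes the proof. ∎

## References

[1] İ. Bayram and S. Bulek, "A penalty function promoting sparsity within and across groups," arXiv:1603.03650, 2016.

[2] D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, 1992.

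[3] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, 2016.

[4] F. Abramovich, Y. Benjamini, D. L. Donoho and I. M. Johnstone, "Adapting to unknown sparsity by controlling the false discovery rate," *Ann. Statist.*, vol. 34, 2006.

[5] Y. Baraud, C. Giraud and S. Huet, "Gaussian model selection with an unknown variance," *Ann. Statist.*, vol. 37, 2009.

[6] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: pivotal recovery of sparse signals via conic programming," *Biometrika*, vol. 98, 2011.

[7] A. Derumigny, "Improved bounds for square-root Lasso and square-root Slope," *Electron. J. Statist.*, vol. 12, 2018.

[8] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230, 2018.

[9] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probab. Theory Related Fields*, vol. 138, 2007.

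[10] Y. Zhang, M. J. Wainwright and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," arXiv:1503.03188, 2015.

[11] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603, 2019.

[12] N. Verzelen, "Minimax risks for sparse regressions: ultra-high-dimensional phenomenons," arXiv:1008.0526, 2010.

[13] K. Liu, "Can one regularizer reproduce posterior means at two noise levels?" arXiv:2609.13926, 2026.

[14] O. Savir, Z. Fang and J. Sulam, "Learning affine-equivariant proximal operators," arXiv:2604.15556, 2026.

[15] R. Gribonval and M. Nikolova, "A characterization of proximity operators," *J. Math. Imaging Vision*, vol. 62, 2020.

[16] A. Argyriou, R. Foygel and N. Srebro, "Sparse prediction with the $k$-support norm," *Proc. NIPS*, 2012.

[17] M. Carlsson, "On convex envelopes and regularization of non-convex functionals without moving global minima," *J. Optim. Theory Appl.*, vol. 183, 2019.

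[18] A. M. McDonald, M. Pontil and D. Stamos, "New perspectives on $k$-support and cluster norms," *J. Mach. Learn. Res.*, vol. 17, 2016.

[19] I. M. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, book manuscript, ch. 8.
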